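# Reduced Error Pruning of read-once branching programs can be approximated to within a constant factor under product distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock, Elomaa and Kääriäinen showed that Reduced Error Pruning of branching programs admits no constant approximation ratio, even for read-once programs. We prove that this obstacle disappears when the description variables are independent. Given a read-once branching program, a product distribution, and query access to arbitrary labels, we find a pruning of error at most $92\,\mathrm{opt}+\varepsilon$, in time polynomial in the size of the program and in $1/\varepsilon$. The ratio is independent of the size, depth and width of the program, and the guarantee extends to a penalty on size. It uses only that the path of a random example is a Markov chain. A constant ratio can also be reached from a hold-out sample alone, in quasi-polynomial time, and in polynomial time when the width and $\varepsilon$ are fixed. Under standard complexity assumptions, the ratio cannot approach 1, and no constant ratio is possible for read-twice programs, even under the uniform distribution.

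*Keywords:* Branching program; Reduced Error Pruning; Approximation algorithms; Agnostic learning

## 1. Introduction and definitions

A Branching Program, BP, is a rooted directed acyclic graph whose leaves carry classes in $\{0,1\}$. Every internal node tests one of $n$ Boolean variables and has one outgoing arc for each of its values. An *example* $(x,y)$ consists of an observation $x\in\{0,1\}^n$ and a label $y\in\{0,1\}$. The observation selects a path from the root to a leaf, whose class is the prediction. A BP is *read-once* (*read-twice*) if no path tests a variable more than once (twice). We write $N$ for the number of nodes.

A *pruning* $h$ of a BP $P$ decides, for each internal node, whether to keep it or to replace it by a leaf of class 0 or 1. Giving the new leaves their majority classes, as is customary, can only lower the error. The replaced nodes and the original leaves are the *stop nodes* of $h$. We write $|h|$ for the number of kept internal nodes that remain reachable. Given a distribution of examples, $\mathrm{err}(h)=\Pr[h(x)\ne y]$, and $\mathrm{opt}$ is the least error of a pruning.

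Reduced Error Pruning asks for a pruning of least error. For decision trees, one bottom-up pass finds it [17]. Since boosting gives exponentially better size bounds for BPs than for trees [14], one would like to prune BPs too. Elomaa and Kääriäinen proved that this is APX-hard [9]. Nock, Elomaa and Kääriäinen [16] called the problem, for an explicitly weighted set of examples, MBPREP. They showed that it inherits every hard gap of Set Cover, already for read-once programs in the shape of a narrow chain.

These results leave open whether BPs of arbitrary shape can be pruned, with a guarantee, in any broad setting. We give such a setting. Call *prefix* a sequence of arcs that starts at the root and is followed with positive probability. A program and a distribution form a *Markov instance* if each arc $a$ has a probability $p_a$ such that, after every prefix ending at the tail of $a$, the next arc is $a$ with probability $p_a$. Nothing is assumed about the labels. They may be random, and may depend on the whole observation. A decision tree is Markov under every distribution, and a read-once BP is Markov under every product distribution.

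- *Name*: *Markov Branching Program Reduced Error Pruning* (MARKOV-BPREP);
- *Instance*: a Markov instance, given by a BP $P$, the rational numbers $p_a$, and an oracle that returns a random example conditioned on following a given prefix;
- *Feasible solutions*: the prunings of $P$;
- *Cost function*: $\mathrm{err}(h)$, or more generally $\mathrm{err}(h)+\lambda|h|$ for a given $\lambda\ge0$, as in cost-complexity pruning [5].

For a read-once BP under a product distribution, a call to the oracle amounts to one label query.

The earlier positive results that we know of are of a different kind. Helmbold and Schapire predict nearly as well as the best pruning of a tree [12], and Takimoto and Warmuth give an analogue for planar decision graphs [19]. Both combine many prunings rather than return one. Blanc, Lange, Qiao and Tan use pruning to learn trees with queries [4]. Gopalan, Klivans and Meka learn ordered BPs with queries, with an error that adds up over the levels [10]. There are also agnostic learners for matrix product states, a linear relaxation of ordered BPs [2,6], but their outputs are not prunings. To our knowledge, no constant ratio was known for pruning read-once BPs, even under the uniform distribution.

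The difficulty is that paths merge. One small set of mislabeled examples can cross many nodes and mislead a local decision at each of them, every time at the expense of different examples. Our algorithm charges each example only once. Section 2 obtains in this way a ratio of 92 for MARKOV-BPREP, in polynomial time. Section 3 replaces the queries by a hold-out sample, at a cost in running time. Section 4 shows that some constant must be lost, and that read-once cannot be relaxed to read-twice. By [16], the assumption on the distribution cannot be dropped either. We have not optimized the constants.

## 2. A constant ratio for MARKOV-BPREP

Below, "with high probability" means with any prescribed constant probability less than 1. Our main result is the following.

**Theorem 1.** *There is a randomized algorithm for* MARKOV-BPREP *that, given $\varepsilon>0$, runs in time polynomial in the input length and $1/\varepsilon$, and with high probability returns a pruning $h$ such that*
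$$\mathrm{err}(h)+\lambda|h|\le 92\,\mathrm{err}(h^*)+2\lambda|h^*|+\varepsilon\quad\text{for every pruning }h^*.$$

**Proof.** For a pruning $h$ and a node $v$, let $V_h(v)$ be the probability that the chain started at $v$ first meets a stop node of class 1. We look for a vector $z$ that behaves like $V_{h^*}$. Each sampled example will ask that $z$ lie in a certain box. We satisfy nearly as many of these requests as possible, and then turn $z$ into a pruning in one bottom-up pass.

Assume that the root is internal, and ignore arcs of probability zero. Let $\delta\le1/4$ be the inverse of an integer, to be fixed at the end. We often use that, for a class $c$, the map $s\mapsto|s-c|$ is affine on $[0,1]$.

*Estimates.* For a prefix $\alpha$, let $m(\alpha)=\Pr[y=1\mid\alpha]$. Suppose for now that we can evaluate a fixed function $q$, with values in $[0,1]$, such that $|q(\alpha)-m(\alpha)|\le\delta$ for all $\alpha$. Let $b(\alpha)$ be a class nearest to $q(\alpha)$. Omitting the argument $\alpha$, put
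$$w=|m-b|,\qquad u=|q-b|+\delta,\qquad J=\bigl[\,q-u/2-\delta,\ q+u/2+\delta\,\bigr].$$
Thus $w(\alpha)=\Pr[y\ne b(\alpha)\mid\alpha]$. The triangle inequality gives, for both classes $c$ and every real $s$,
$$w\le u\le w+2\delta,\qquad w\le|m-c|+2\delta,\tag{1}$$
$$|s-m|-w/2-3\delta\ \le\ \mathrm{dist}(s,J)\ \le\ \max\{0,\ |s-m|-w/2\}.\tag{2}$$

*Candidates.* Given $z\in[0,1]^N$, indexed by the nodes, and a prefix $\alpha$ ending at $v$, put
$$e(\alpha)=\mathrm{dist}\bigl(z(v),J(\alpha)\bigr).$$
A *candidate* is a pair $(z,G)$ such that $G$ is a set of internal nodes, $z$ equals the class at every leaf, and $e$ vanishes at the empty prefix.

*Trials.* A *trial* consists of a random example and, independently for each arc $a$, a number $\xi_a$ uniform in $\{\delta,2\delta,\dots,1\}$. Let $\alpha_0,\alpha_1,\dots$ be the successive prefixes of the example, where $\alpha_0$ is empty, and let $v_t$ be the end of $\alpha_t$. We write $m_t$ for $m(\alpha_t)$, and likewise $b_t,w_t,u_t,e_t$. The candidate *passes at time $t$* if
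$$v_t\in G,\qquad e_t=0,\qquad 4p_a\,e(\alpha_ta)\le\xi_a u_t\ \text{ for each arc }a\text{ leaving }v_t.\tag{3}$$
Otherwise it *fails* at time $t$. In particular, it always fails at the leaf. The trial *refutes* the candidate if the candidate fails at some time $t$ with $y\ne b_t$. Let $F(z,G)$ be the probability of refutation.

The first two lemmas show that minimizing $F$ is equivalent, up to constants, to pruning.

**Lemma 2.** *For every pruning $h^*$, there is a candidate $(z,G)$ with $|G|=|h^*|$ and $F(z,G)\le4\,\mathrm{err}(h^*)+O(\delta)$.*

**Proof.** Let $G$ consist of the reachable kept nodes of $h^*$. Let $z=V_{h^*}$, except that $z(\text{root})=q(\alpha_0)$. The sequence $r_t=\Pr[h^*(x)\ne y\mid\alpha_t]$ is a martingale. Let $\tau$ be the first time $t$ at which $v_t$ is a stop node of $h^*$ or $r_t>w_t/2$. Then $\mathbb E\,r_\tau=\mathrm{err}(h^*)$. If $h^*$ stops at $v_\tau$ with class $c$, then $r_\tau=|m_\tau-c|$. So, by (1), in both cases
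$$w_\tau\le2r_\tau+2\delta.\tag{4}$$

For $0<t\le\tau$, the pruning has not stopped before time $t$, and the Markov property gives $\Pr[h^*(x)=1\mid\alpha_t]=z(v_t)$. Hence $|z(v_t)-m_t|\le r_t$. By (2),
$$e_t=0\ \text{ for }t<\tau,\qquad e_\tau\le\max\{0,\ r_\tau-w_\tau/2\}.\tag{5}$$

Consider first refutations at times $t<\tau$. Only the last condition of (3) can then fail. Given $\alpha_t$, it fails with probability at most
$$\sum_a 4p_a\,e(\alpha_ta)/u_t=4\,\mathbb E[e_{t+1}\mid\alpha_t]/u_t.$$
Given $\alpha_t$, this is independent of the event $y\ne b_t$, which has probability $w_t\le u_t$. These refutations therefore have total probability at most $4\,\mathbb E\sum_{t<\tau}e_{t+1}=4\,\mathbb E\,e_\tau$.

Consider now times $t\ge\tau$. Condition on $\alpha_\tau$ and put $c=b_\tau$. The sequence $|m_t-c|$, $t\ge\tau$, followed by the last term $|y-c|$, is a nonnegative martingale starting at $w_\tau$. If $y\ne b_t$ for some $t\ge\tau$, then $y\ne c$ or $b_t\ne c$, so this martingale reaches $1/2-\delta$. By the maximal inequality, that has probability at most $2w_\tau+O(\delta)$.

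By (4) and (5), $2w_\tau+4e_\tau\le\max\{2w_\tau,4r_\tau\}\le4r_\tau+4\delta$. Taking expectations proves the lemma. □

**Lemma 3.** *From any candidate $(z,G)$, one can compute in polynomial time a pruning $h$ with $|h|\le|G|$ and $\mathrm{err}(h)\le\frac{23}{2}F(z,G)+O(N\delta)$.*

**Proof.** We define $h$, and with it $V=V_h$, in reverse topological order. At an internal node $v$, compute
$$U(v)=\sum_{a\text{ leaving }v}p_a\,V(\text{head of }a),$$
the value that $v$ would have if it were kept. Keep $v$ if
$$v\in G\quad\text{and}\quad|U(v)-c|\le6\,|z(v)-c|\ \text{ for both classes }c.$$
Otherwise, replace $v$ by a leaf whose class is nearest to $z(v)$. Clearly $|h|\le|G|$. Moreover,
$$|V(v)-c|\le6\,|z(v)-c|\quad\text{for all nodes }v\text{ and classes }c.\tag{6}$$
This is immediate for kept nodes and original leaves. At a replaced node, either the left side is 0, or it is 1 and $|z(v)-c|\ge1/2$.

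To bound the error, run a trial. Let $\mathcal H_t$ denote the knowledge of $\alpha_t$ and of the numbers $\xi_a$ on the arcs leaving $v_0,\dots,v_t$. Given $\mathcal H_t$, the example has the same law as given $\alpha_t$. Let $\sigma$ be the first time at which the candidate fails, whatever the label. This is a stopping time. Write $F=F(z,G)$.

*Step 1: the first failure is cheap.* If $y\ne b_\sigma$, the trial refutes the candidate. Hence
$$\mathbb E\,w_\sigma\le F.\tag{7}$$
We claim that also
$$\mathbb E\,e_\sigma\le F/4+O(N\delta).\tag{8}$$
Condition on $\alpha_t$ and on $\sigma\ge t$, and let $\pi$ be the probability of passing at time $t$. Suppose $\pi>0$. Then the numbers $s_a=4p_ae(\alpha_ta)/u_t$ are at most 1. The condition on arc $a$ fails with a probability $f_a\ge s_a-\delta$, and $\pi=\prod_a(1-f_a)$. The quantity $\pi\sum_af_a$ is at most the probability that exactly one arc fails, which is at most $1-\pi$. So the conditional expectation of $\mathbf 1[\sigma>t]\,e_{t+1}$ is
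$$\frac{u_t}{4}\,\pi\sum_as_a\ \le\ \frac{u_t}{4}\,(1-\pi+2\delta).$$
This bound is trivial when $\pi=0$. Now $1-\pi$ is the conditional probability that $\sigma=t$. Since $e_0=0$, we have $e_\sigma\le\sum_t\mathbf 1[\sigma>t]\,e_{t+1}$. Summing over $t$ gives $\mathbb E\,e_\sigma\le\mathbb E\,u_\sigma/4+O(N\delta)$, and (8) follows from (1) and (7).

Put $\Delta=10w_\sigma+6e_\sigma+18\delta$. By (7) and (8),
$$\mathbb E\,\Delta\le\tfrac{23}{2}F+O(N\delta).\tag{9}$$
By (2), $|z(v_\sigma)-b_\sigma|\le\frac32w_\sigma+e_\sigma+3\delta$. With (6), this yields
$$|V(v_\sigma)-b_\sigma|+|m_\sigma-b_\sigma|\le\Delta.\tag{10}$$

Let $\kappa$ be the time at which $h$ stops. On the event $\kappa\ge\sigma$, the Markov property gives $\Pr[h(x)=1\mid\mathcal H_\sigma]=V(v_\sigma)$. An error requires $h(x)\ne b_\sigma$ or $y\ne b_\sigma$. So (10) gives
$$\Pr[h(x)\ne y,\ \kappa\ge\sigma]\le\mathbb E\bigl[\Delta\,\mathbf 1[\kappa\ge\sigma]\bigr].\tag{11}$$

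*Step 2: an earlier stop costs no more.* Suppose that $t<\sigma$ and that $v_t$ is a stop node of $h$. Then $v_t\in G$, so $v_t$ was replaced because $|U(v_t)-c|>6|z(v_t)-c|$ for some class $c$. In particular $|z(v_t)-c|<1/6$, so $c$ is the class given to $v_t$. Since $e_t=0$, (1) and (2) give
$$|m_t-c|\le|z(v_t)-c|+\tfrac12|m_t-c|+4\delta.$$
Therefore
$$|m_t-c|\le\tfrac13|U(v_t)-c|+8\delta\le\tfrac13+8\delta.\tag{12}$$

Now condition on $\mathcal H_\kappa$, on the event $\kappa<\sigma$. Let $c$ be the class of $v_\kappa$, so that the conditional error of $h$ is $|m_\kappa-c|$. Keep following the path in $P$. Let $\kappa'$ be the first time after $\kappa$ that either equals $\sigma$ or finds the path at a stop node of $h$. The nodes visited strictly between $\kappa$ and $\kappa'$ are kept, so
$$\mathbb E[V(v_{\kappa'})\mid\mathcal H_\kappa]=U(v_\kappa),\qquad\mathbb E[m_{\kappa'}\mid\mathcal H_\kappa]=m_\kappa.\tag{13}$$
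We claim that
$$|V(v_{\kappa'})-c|\le\tfrac32|m_{\kappa'}-c|+\Delta+12\delta.\tag{14}$$
There are three cases.

- If $\kappa'=\sigma$, then (10) gives $|V(v_\sigma)-m_\sigma|\le\Delta$, which suffices.
- If $\kappa'<\sigma$ and $v_{\kappa'}$ has class $c$, the left side is 0.
- If $\kappa'<\sigma$ and $v_{\kappa'}$ has class $1-c$, the left side is 1, and (12) at time $\kappa'$ gives $|m_{\kappa'}-c|\ge2/3-8\delta$.

Take conditional expectations in (14), using (13), and combine with (12) at time $\kappa$:
$$3|m_\kappa-c|-24\delta\ \le\ |U(v_\kappa)-c|\ \le\ \tfrac32|m_\kappa-c|+\mathbb E[\Delta\mid\mathcal H_\kappa]+12\delta.$$
Thus $|m_\kappa-c|\le\mathbb E[\Delta\mid\mathcal H_\kappa]+24\delta$, and
$$\Pr[h(x)\ne y,\ \kappa<\sigma]\le\mathbb E\bigl[\Delta\,\mathbf 1[\kappa<\sigma]\bigr]+24\delta.$$
Adding (11) and using (9) proves the lemma. □

Unlike the error, the number of refutations can be minimized to within a constant on any sample. We use a conflict graph, as Marathe and Ravi do for Minimum Satisfiability [15].

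**Lemma 4.** *Given $M$ trials, let $\hat F(z,G)$ be the fraction of them that refute $(z,G)$. For any $\lambda'\ge0$, a candidate minimizing $\hat F(z,G)+\lambda'|G|$ to within a factor 2 can be found in polynomial time.*

**Proof.** The vectors $z$ allowed in a candidate form a nonempty box $B_0$, that is, a product of closed intervals. Each condition on $z$ in (3) confines a single coordinate to a closed interval. So from trial $i$ we can compute a box $B_i\subseteq B_0$ and a set $R_i$ of internal nodes such that
$$\text{trial }i\text{ does not refute }(z,G)\iff z\in B_i\ \text{ and }\ R_i\subseteq G.\tag{15}$$
Here $B_i=\emptyset$ if $y\ne b_t$ at the leaf. Trials with an empty box refute every candidate, and we set them aside.

Form a graph whose vertices are the remaining trials, each of weight $1/M$, and the internal nodes, each of weight $\lambda'$. Join two trials when their boxes are disjoint, and join trial $i$ to every node of $R_i$. For any candidate, the refuting trials together with $G$ form a vertex cover.

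Conversely, take a vertex cover, and let $G$ be the set of nodes in it. The boxes of the trials outside the cover meet pairwise. Intervals that meet pairwise have a common point, so we can find, coordinate by coordinate, a point $z\in B_0$ in all these boxes. By (15), none of these trials refutes $(z,G)$. The lemma now follows from the 2-approximation for weighted Vertex Cover [3]. □

The algorithm draws $M$ trials, applies Lemma 4 with $\lambda'=2\lambda/23$, and returns the pruning given by Lemma 3.

Describe a trial by the $2N$ endpoints of its box and the indicator vector of its set $R_i$. By (15), the trials that do not refute a given candidate form an orthant in $\mathbb R^{3N}$, of fixed orientation. Such orthants have VC dimension at most $3N$. So for $M=O(N/\delta^2)$, with high probability $|\hat F-F|\le\delta$ for all candidates at once [1]. Let $(z,G)$ be the candidate found, and let $(z^*,G^*)$ be the one that Lemma 2 associates with $h^*$. Then
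$$\begin{aligned}\mathrm{err}(h)+\lambda|h|&\le\tfrac{23}{2}\bigl(F(z,G)+\lambda'|G|\bigr)+O(N\delta)\\&\le23\bigl(F(z^*,G^*)+\lambda'|G^*|\bigr)+O(N\delta)\\&\le92\,\mathrm{err}(h^*)+2\lambda|h^*|+O(N\delta).\end{aligned}$$
We choose $\delta=\Theta(\varepsilon/N)$, small enough for the last term to be at most $\varepsilon$.

It remains to supply $q$. When $q(\alpha)$ is first needed, we average the labels of $O(\delta^{-2}\log(MN))$ oracle calls at $\alpha$ and store the result. For the analysis, imagine these averages drawn in advance for all prefixes, and replace each one that is off by more than $\delta$ with $m(\alpha)$. This defines a function $q$ of the required kind, independent of the trials. The algorithm consults $O(MN)$ prefixes, which are determined by the trials alone. By Hoeffding's inequality, with high probability none of their values was replaced. The proof of Theorem 1 is complete. □

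When a Markov instance is given as an explicit list $E$ of equally weighted examples, the oracle is trivial to implement, and all errors are multiples of $1/|E|$. Taking $\lambda=0$ and $\varepsilon<1/|E|$ then gives a randomized 92-approximation for MBPREP on these instances, with no additive term. Our main application is to read-once programs.

**Corollary 5.** *Let $P$ be read-once, let $x$ follow an unknown product distribution, and let the labels be arbitrary. Using random examples and label queries, the guarantee of Theorem 1 can be met in time polynomial in $n$, $N$ and $1/\varepsilon$.*

**Proof.** Estimate the bias of each variable to within $\varepsilon/(200n)$. Passing to the product distribution with the estimated biases changes the error of every pruning by at most $\varepsilon/200$. The variable tested at a node is not tested on any prefix leading to it, so the new instance is Markov, with known $p_a$. To sample conditionally on a prefix, fix the variables tested along it, draw the others, and query the label. Now apply Theorem 1 with $\varepsilon/2$. □

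## 3. A constant ratio from a hold-out sample

The queries can be addressed to any accurate classifier, whether or not it is a pruning. We show how to learn such a classifier from random examples.

Give the internal nodes levels in $\{1,\dots,d\}$ that increase along arcs, and give the leaves level $d+1$. Let $X_t$ be the first node of level at least $t$ on the path of the example, where leaves of the same class are identified. The *width* is a number $W\ge2$ bounding the number of possible values of each $X_t$. One can always take $d,W\le N$. The chains used in [16] have bounded width.

**Theorem 6.** *Let $P$ be read-once, let $x$ follow an unknown product distribution, and let the labels be arbitrary. For $0<\varepsilon<1/2$, one can find from independent random examples alone, with high probability, a pruning $h$ such that*
$$\mathrm{err}(h)+\lambda|h|\le185\,\mathrm{err}(h^*)+2\lambda|h^*|+\varepsilon\quad\text{for every pruning }h^*.$$
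*The time and the sample size are at most $\mathrm{poly}(n,N,1/\varepsilon)\cdot W^{O(\log(d+1)\log(1/\varepsilon))}$.*

**Proof.** We use the $L_1$ regression theorem of Kalai, Klivans, Mansour and Servedio [13], for an arbitrary set of basis functions. Suppose that every member of a class of Boolean functions is within $\varepsilon$, in $L_2$, of the span of $K$ given, efficiently computable functions. Then, in time polynomial in $K$, $1/\varepsilon$ and the evaluation time, one can learn with high probability a classifier whose error exceeds the best in the class by $O(\varepsilon)$.

Approximations of this kind are known for graphical models under mixing conditions [7]. Our chain need not mix. We use instead an Efron–Stein decomposition [8], arranged along Lévy's construction of a path by successive midpoints.

Let $D=2^\ell$ be the least power of two above $d+1$. Put $X_t=X_{d+1}$ for $d+1<t<D$, and let $X_0$ and $X_D$ be dummy constants. Then $X_0,\dots,X_D$ is a Markov chain. The open intervals $(i2^j,(i+1)2^j)\subseteq(0,D)$, for $1\le j\le\ell$, form a binary tree under inclusion. A *subtree* is a set of these intervals that is closed under taking parents.

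**Lemma 7.** *Let $f$ be the output of a pruning, written as $\pm1$. For every $k$, the function $f$ is within squared $L_2$ distance $5(2/3)^{k/\ell}$ of a sum $\sum_Tf_T$. Here $T$ ranges over the subtrees with at most $k$ intervals, and $f_T$ depends only on the $X_t$ at the midpoints of the intervals of $T$.*

**Proof.** For an interval $I$, let $E_I$ be conditional expectation given all $X_t$ with $t\notin I$. If $I'\subseteq I$, then $E_{I'}E_I=E_IE_{I'}=E_I$. The parts of the chain in disjoint intervals are independent given the rest of the chain. So the product of the corresponding operators, in any order, is conditional expectation given that rest. The $E_I$ are thus commuting orthogonal projections, and $f$ is the orthogonal sum of the functions
$$f_T=\prod_{I\in T}(1-E_I)\prod_{I\notin T}E_I\,f,$$
over all sets $T$ of intervals.

Since $(1-E_{I'})E_I=0$ for $I'\subseteq I$, only subtrees contribute. For a subtree $T$, the maximal intervals outside $T$ are disjoint, and they cover every time in $(0,D)$ except the midpoints of $T$. Hence $f_T$ depends only on the $X_t$ at these midpoints.

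Let $k_j(T)$ count the intervals of length $2^j$ in $T$. We claim that, for each $j$,
$$\sum_T(3/2)^{k_j(T)}\,\|f_T\|^2\le5.\tag{16}$$
The left side equals $\mathbb E[f\cdot Af]$, where $A$ is the product of the operators $\frac32-\frac12E_I$ over the intervals of length $2^j$. Condition on the $X_t$ at all multiples of $2^j$. The chain splits into independent blocks, each consisting of one interval and its right endpoint, and $E_I$ averages over one block.

Let $f_i$ be the class, written as $\pm1$, of the first stop node in blocks $i,i+1,\dots$, or 1 if there is none. Put $Q_i=\mathbb E[f_i\cdot Af_i]$ under the conditioning. We have $f_i=g+sf_{i+1}$, where $g\in\{0,\pm1\}$ and $s=1-|g|$ depend only on block $i$. Let $p=\mathbb E|g|$, and for functions of block $i$ put
$$\langle\varphi,\psi\rangle=\tfrac32\,\mathbb E[\varphi\psi]-\tfrac12\,\mathbb E\varphi\;\mathbb E\psi.$$
Then $\langle g,g\rangle\le3p/2$, $|\langle g,s\rangle|\le p/2$, and $\langle s,s\rangle=(1-p)(1+p/2)\le1-p/2$. As $Q_{i+1}\ge0$, independence gives
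$$Q_i=\langle g,g\rangle+2\langle g,s\rangle\,\mathbb Ef_{i+1}+\langle s,s\rangle\,Q_{i+1}\le\tfrac52p+(1-\tfrac p2)\,Q_{i+1}.$$
After the last block, $Q=1$. By backward induction every $Q_i$ is at most 5, and (16) follows.

By convexity, $(3/2)^{|T|/\ell}\le\frac1\ell\sum_j(3/2)^{k_j(T)}$. So (16) gives $\sum_{|T|>k}\|f_T\|^2\le5(2/3)^{k/\ell}$. □

Take $k=O(\ell\log(1/\varepsilon))$, so that the bound of Lemma 7 is at most $\varepsilon^2$. There are at most $4^k$ subtrees with at most $k$ intervals. For each, list the indicators of the at most $W^k$ assignments to its midpoints. Regression on these $(4W)^k$ functions gives, within the stated time, a classifier $g$ with $\mathrm{err}(g)\le\mathrm{opt}+O(\varepsilon)$.

Every pruning $h^*$ satisfies $\Pr[h^*\ne g]\le2\,\mathrm{err}(h^*)+O(\varepsilon)$. Apply Corollary 5 with the labels $g(x)$, which we can compute ourselves. It returns a pruning $h$ with
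$$\Pr[h\ne g]+\lambda|h|\le184\,\mathrm{err}(h^*)+2\lambda|h^*|+O(\varepsilon).$$
Adding $\mathrm{err}(g)$ and rescaling $\varepsilon$ completes the proof of Theorem 6. □

The time is quasi-polynomial in general, and polynomial when $W$ and $\varepsilon$ are fixed. We do not know whether random examples alone suffice in time polynomial in $N$ and $1/\varepsilon$.

## 4. Two gaps that remain hard

We first show that Corollary 5 must lose a constant. The idea of encoding a two-variable constraint by a node whose children are shared comes from [9].

**Theorem 8.** *It is NP-hard to approximate* MBPREP *to within $1.02$, even when the program is read-once and the examples list each point of $\{0,1\}^n$ once, with equal weights.*

**Proof.** Take a digraph with $m\le2^\ell<2m$ edges and no isolated vertex. The program starts with a complete tree on $x_1,\dots,x_\ell$. For each edge $uv$, one exit of the tree leads to a node $c_{uv}$. The other exits lead to a leaf of class 0, and their examples have label 0. The node $c_{uv}$ tests $x_{\ell+1}$, and goes to a node named $u$ on value 1 and to a node named $v$ on value 0. Its examples have label $x_{\ell+1}$. There is one node for each vertex; it tests $x_{\ell+2}$ and leads to leaves of class 0.

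Given a pruning, let $S$ be the set of vertices whose nodes are replaced by class 1. Unless $u\in S$ and $v\notin S$, at least half of the examples belonging to $uv$ are misclassified. So the error is at least $(m-k)/2^{\ell+1}$, where $k$ edges leave $S$. For any $S$, this error is attained by also replacing each $c_{uv}$ whose edge does not leave $S$.

The largest directed cut has $k^*\ge m/4$ edges. A $1.02$-approximation therefore yields a cut with $k\ge k^*-0.02(m-k^*)\ge0.94\,k^*$. Reaching any fixed fraction above $11/12$ of $k^*$ is NP-hard [11]. □

The last theorem shows that a second reading of the variables is enough to bring back the hardness of [16].

**Theorem 9.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no constant $\rho$ can a randomized algorithm prune read-twice BPs to error $\rho\cdot\mathrm{opt}+\varepsilon$ in time polynomial in $n$, $N$ and $1/\varepsilon$. This holds under the uniform distribution and with label queries.*

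**Proof.** Set Cover is NP-hard to approximate to within any constant [18], and hence so is MBPREP [16, Theorem 1]. In those instances the optimum is positive, and the weights have a polynomially bounded common denominator. So we may use copies of equally weighted examples. Repeating some of them once more changes each error count by a factor of at most 2. We may thus assume that the instance consists of a program $P$ and examples $(x^i,y^i)$, indexed by $i\in\{0,1\}^\ell$.

We build a program $\tilde P$. Its variables are $I\in\{0,1\}^\ell$, a bit $Z$, and, for each node $v$ of $P$, a block $A_v\in\{0,1\}^\ell$ and a bit $B_v$. The label is $y^I\oplus Z$. Define the *masks* $a_v=I\oplus A_v$ and $b_v=Z\oplus B_v$. For a dummy node $\bot$, put $B_\bot=Z$ and $b_\bot=0$.

The nodes of $\tilde P$ are named by what they remember. The program reads $I$ and $A_{\rm root}$, and moves to $[\text{root},\bot,a_{\rm root},b_\bot]$. From $[v,u,a_v,b_u]$, it proceeds as follows.

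1. It reads $B_u$, recovers $Z$, and moves to the *exposed* node $[v,a_v,Z]$. If $v$ is a leaf of class $c$, this node is a leaf of class $c\oplus Z$.
2. Otherwise it reads $B_v$, and remembers only $v$, $a_v$ and $b_v$.
3. It reads $A_v$, recovers $I$, and finds the successor $v'$ of $v$ on $x^I$.
4. It reads $A_{v'}$, and moves to $[v',v,a_{v'},b_v]$.

This program is read-twice and has polynomial size. A pruning of $P$ lifts to a pruning of $\tilde P$ with the same error: whenever $v$ is replaced by class $c$, replace each $[v,a,\zeta]$ by class $c\oplus\zeta$.

Conversely, let $\tilde h$ be a pruning of $\tilde P$. The masks are uniform and independent of $(I,Z)$. Fix them at random. Define a pruning $h$ of $P$ as follows. If $\tilde h$ replaces $[v,a_v,\zeta]$ by a class $c$, for some $\zeta$, choose one such $\zeta$ and replace $v$ by $c\oplus\zeta$.

Suppose that $h$ errs on example $i$, stopping at $v$. The two runs of $\tilde P$ with $I=i$ and $Z\in\{0,1\}$ differ only at exposed nodes, and none of their exposed nodes before those of $v$ is replaced. So either both runs stop at the same unexposed node, or both reach the exposed nodes of $v$. In the first case one of them errs, since their labels are opposite. In the second case the run with the chosen $\zeta$ errs, and both do if $v$ is an original leaf. Averaging over the masks, $\mathbb E\,\mathrm{err}(h)\le2\,\mathrm{err}(\tilde h)$.

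Now take $\varepsilon=2^{-\ell}$, which is at most the optimum of the original instance. The labels of $\tilde P$ are computable in polynomial time. The assumed algorithm would therefore give a pruning of $P$ whose expected error is at most $2(\rho+1)$ times the optimum. By Markov's inequality and repetition, this is a randomized constant-factor approximation for the original instance, and $\mathrm{NP}\subseteq\mathrm{BPP}$ follows. □
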